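# A Short Proof of the Complete Positivity Test for Conditionally I.I.D. Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fudenberg and Lanzani [2026] show that one-step-ahead forecasts over a finite horizon come from a conditionally i.i.d. (CIID) model if and only if they satisfy pairwise exchangeability and reinforcement and their moment tensor is completely positive. We give a short, self-contained proof for any finite number of outcomes and periods. Sufficiency comes from comparing two solutions of one recursion. Necessity requires turning an integral into a finite sum, which we do by repeatedly combining two independent draws. The proof does not use separating hyperplanes, compactness, or Carathéodory's theorem. It also shows that complete positivity implies the other conditions, including the maintained assumption that forecasts depend only on outcome counts.

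## 1 Introduction

An analyst who records an agent's prediction of the next outcome after each history may want to know whether the agent could be a Bayesian who is learning about a fixed i.i.d. process. Fudenberg and Lanzani [2026], henceforth FL, answer this question. Their main result, Theorem 4, concerns forecasts that depend only on how often each outcome has occurred. Such forecasts have a CIID representation exactly when they are pairwise exchangeable, satisfy reinforcement, and generate a completely positive moment tensor. Their Theorem 2 treats two periods and adds that the prior can be taken to have finite support.

This note proves both results with one elementary argument, which makes two changes to theirs.

First, we index probabilities by histories instead of counts. There is then no need to check that the implied moments are well defined, and Bayes' rule becomes the recursion that defines them. Sufficiency follows in a few lines, from complete positivity alone.

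The second change concerns necessity. A prior expresses the moment tensor as an *integral* of rank-one tensors, while complete positivity asks for a *finite sum*. The usual ways to close this gap rely on theorems of convex geometry. We use one explicit formula instead. It combines two independent draws of a random tensor into a new random tensor that has the same mean and lies in a space of lower dimension.

**Related work** The characterization is due to FL, and two of their steps reappear here: rescaling nonnegative vectors to lie in the simplex (their Claim 1 and Lemma B.4), and summing out the last outcome (their Lemma B.1). Mai [2020, Example 1.22] had noted the link between completely positive matrices and conditionally i.i.d. pairs. Fortini, Ladelli, and Regazzini [2000] characterize exchangeability through predictive distributions, and Leonetti [2016] derives reinforcement for mixtures of i.i.d. laws.

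That an integral can be replaced by a finite sum, our Claim 1, is classical. It is essentially the theorem of Richter [1957]; short proofs appear in Bayer and Teichmann [2006, Theorem 1] and Schmüdgen [2020, Theorem 8.1]. These proofs also reduce the dimension, but they do so with a supporting hyperplane. The weights we use come from the classical decomposition of a mean-zero law into two-point mean-zero laws (see Pinelis, 2009, and Domansky, 2011, for a planar version). Pairing points on opposite sides of a hyperplane is also the basic step of Fourier–Motzkin elimination and of the double description method (Motzkin, Raiffa, Thompson, and Thrall, 1953). We have not seen these ideas used to prove Claim 1, although so short an argument may be folklore. None of these results is assumed below.

## 2 The Model

Fix outcomes $Y=\{1,\dots,n\}$ and a horizon $T\geqslant 2$. A history is a sequence $h=(y_1,\dots,y_t)$ of outcomes with length $|h|=t\leqslant T$. We write $\varnothing$ for the empty history and $hi$ for $h$ followed by $i$. For $b\in\mathbb{R}^n$, let

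$$b^h=b_{y_1}\cdots b_{y_t},\qquad b^\varnothing=1,\qquad b^{\otimes T}=(b^h)_{h\in Y^T}.$$

A *forecast* $\mathbf q$ assigns a probability vector $q^{(h)}\in\Delta(Y)$ to each history with $|h|<T$. The chain rule then gives each history a probability:

$$m_\varnothing=1,\qquad m_{hi}=m_h\,q_i^{(h)}. \tag{1}$$

We call $h$ *possible* if $m_h>0$, and we call $M(\mathbf q)=(m_h)_{h\in Y^T}$ the *forecast tensor*.

**Definition 1.** A Borel probability measure $\mu$ on $\Delta(Y)$ is a *CIID representation* of $\mathbf q$ if

$$q_i^{(h)}=\frac{\int\theta^{hi}\,d\mu(\theta)}{\int\theta^{h}\,d\mu(\theta)} \tag{2}$$

for all $i\in Y$ and all $h$ with $|h|<T$ for which the denominator is positive.

**Definition 2.** A tensor in $\mathbb{R}^{Y^T}$ is *completely positive* if it is a finite sum of tensors $b^{\otimes T}$ with $b\in\mathbb{R}^n_{\geqslant0}$.

**Definition 3.** Forecast $\mathbf q$ satisfies

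(i) *count sufficiency* if $q^{(h)}=q^{(h')}$ whenever $h$ and $h'$ are possible, have length less than $T$, and are reorderings of each other;

(ii) *pairwise exchangeability* if $q_i^{(h)}q_j^{(hi)}=q_j^{(h)}q_i^{(hj)}$ for all $i,j\in Y$ whenever $h$ is possible and $|h|\leqslant T-2$;

(iii) *reinforcement* if $q_i^{(hi)}\geqslant q_i^{(h)}$ whenever $hi$ is possible and $|h|\leqslant T-2$.

**Remark (Conventions).** FL define their implied moments by recursion (1), with each history replaced by its vector of counts. By induction on length, their moment at the count vector of $h$ is $m_h$, so their order-$T$ count moment tensor is $M(\mathbf q)$.

As in FL's Section 7.1 and their proof of Theorem 4, forecasts are restricted only after histories of positive probability. Their formal Definition 9 describes these as the histories in which each outcome has positive initial probability. The two descriptions agree whenever the Bayes ratios in that definition are defined. Otherwise the ratio is $0/0$, as happens after $(1,2)$ under a prior split between two vertices of the simplex, and we impose no restriction.

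## 3 General Characterization

### 3.1 Necessary conditions

The first lemma reduces representation to a single tensor equation.

**Lemma 1.** *A finite nonnegative Borel measure $\mu$ on $\Delta(Y)$ is a CIID representation of $\mathbf q$ if and only if*

$$M(\mathbf q)=\int\theta^{\otimes T}\,d\mu(\theta). \tag{3}$$

*In that case $m_h=\int\theta^h\,d\mu(\theta)$ for every history $h$.*

*Proof.* Put $a_h=\int\theta^h\,d\mu(\theta)$. Since $a_h=0$ forces $a_{hi}=0$, Definition 1 says exactly that $a_\varnothing=1$ and $a_{hi}=a_hq_i^{(h)}$ for all $i$ and all $|h|<T$. This is recursion (1), so $\mu$ is a representation if and only if $a_h=m_h$ for every $h$.

The coordinates of $\theta$ and of $q^{(h)}$ sum to one, so $a_h=\sum_i a_{hi}$ and $m_h=\sum_i m_{hi}$ for $|h|<T$. Hence $a$ and $m$ agree at every history if and only if they agree at those of length $T$, which is (3). □

The conditions of Definition 3 can now be read off the posterior.

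**Lemma 2.** *A forecast with a CIID representation satisfies count sufficiency, pairwise exchangeability, and reinforcement.*

*Proof.* For a possible $h$ with $|h|<T$, let $\mathbb{E}_h$ denote expectation under the posterior $\theta^h\,d\mu(\theta)/m_h$. By Lemma 1, this posterior is unchanged when $h$ is reordered, and $q_i^{(h)}=\mathbb{E}_h[\theta_i]$. This gives count sufficiency. If $|h|\leqslant T-2$, then

$$q_i^{(h)}q_j^{(hi)}=m_{hij}/m_h=\mathbb{E}_h[\theta_i\theta_j],$$

which is symmetric in $i$ and $j$. For $j=i$ it is at least $\mathbb{E}_h[\theta_i]^2=(q_i^{(h)})^2$, because variances are nonnegative. When $hi$ is possible, dividing by $q_i^{(h)}>0$ gives reinforcement. □

### 3.2 Complete positivity

**Theorem 1.** *For any forecast $\mathbf q$, the following are equivalent:*

1. *$\mathbf q$ has a CIID representation.*
2. *$\mathbf q$ satisfies count sufficiency, pairwise exchangeability, and reinforcement, and $M(\mathbf q)$ is completely positive.*
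3. *$M(\mathbf q)$ is completely positive.*
4. *$\mathbf q$ has a CIID representation with finite support.*

The equivalence of the first two statements is FL's Theorem 4, without the standing assumption of count sufficiency.

Given Lemma 1, the only substantial step is to show that the integral in (3) is completely positive. Call a subset of a real vector space a *convex cone* if it contains $0$ and is closed under addition and under multiplication by nonnegative scalars. It need not be topologically closed.

**Claim 1.** *If a bounded random vector $X$ takes its values in a convex cone $K$ in a finite-dimensional real vector space $V$, then $\mathbb{E}[X]\in K$.*

The proof, in Appendix A.1, takes *any* hyperplane through the origin and the mean. It pairs a draw from one side with an independent draw from the other, and weights each by its partner's distance from the hyperplane. The weighted sum lies in both the cone and the hyperplane. After rescaling it has the original mean, so induction on the dimension applies.

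**Example 1.** *Let $n=T=2$, let $\theta$ be uniform on $\Delta(Y)$, and let $X=\theta^{\otimes2}$. The hyperplane $x_{11}=x_{22}$ contains $\mathbb{E}[X]$, and $X_{11}-X_{22}=\theta_1-\theta_2$ is the bias of the coin $\theta$. The first step pairs a coin that favors outcome 1 with a coin that favors outcome 2, and weights each by the size of the other's bias. Once normalized, each pair is a two-point prior with the correct initial forecast $(1/2,1/2)$. The later steps combine such priors to match the rest of the tensor.*

### 3.3 Two periods

Setting $T=2$ recovers FL's Theorems 2 and 1, in that order.

**Corollary 1.** *Let $T=2$ and $p=q^{(\varnothing)}$.*

*(i) $\mathbf q$ has a CIID representation if and only if the matrix with entries $p_jq_i^{(j)}$ equals $BB^\top$ for some nonnegative matrix $B$. The representation can then be chosen with finite support.*

*(ii) If $n=2$, then $\mathbf q$ has a CIID representation if and only if it satisfies pairwise exchangeability and reinforcement.*

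## 4 Discussion

FL prove sufficiency through five lemmas, their Lemmas 5 and B.1–B.4. These show that count moments do not depend on the order of outcomes, normalize the decomposition, and extend it to lower orders. They then construct a positive functional on polynomials and apply a separating hyperplane. Here Lemma 1 and one rescaling do all of this work.

One could also shorten FL's proof by keeping only its rescaling and summation steps and citing Richter's theorem for necessity. That leaves the convex geometry inside the citation. The proof of Bayer and Teichmann [2006] needs the existence of supporting hyperplanes, and the fact that a convex set has the same interior as its closure. FL's own route needs Carathéodory's theorem, compactness of the convex hull, and the fact that an integral lies in the closed convex hull. The proof of Claim 1 replaces these tools with equation (4) below, which is verified using only $\mathbb{E}[AB]=\mathbb{E}[A]\,\mathbb{E}[B]$ for independent $A$ and $B$.

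The cost is that the number of rank-one terms can double at each step, so the argument gives a much weaker bound on the support than Carathéodory's theorem does. FL's Theorems 2 and 4 assert no such bound. Their separate results on support size and on Hankel matrices are not treated here.

## A Appendix

### A.1 Proof of Claim 1

*Proof.* We use induction on $\dim V$. Let $\bar x=\mathbb{E}[X]$. Since $0\in K$, we may assume $\bar x\neq0$. If $\dim V=1$, then $X=\lambda\bar x$ for a random scalar $\lambda$ with mean one. Some value of $\lambda$ is positive, so $\bar x\in K$.

If $\dim V\geqslant2$, choose any nonzero linear functional $\ell$ with $\ell(\bar x)=0$. By the induction hypothesis, it suffices to find a bounded random vector with mean $\bar x$ and values in the convex cone $K\cap\ker\ell$. The variable $U=\ell(X)$ has mean zero, so

$$c:=\mathbb{E}\big[U\mathbf 1_{\{U>0\}}\big]=\mathbb{E}\big[-U\mathbf 1_{\{U\leqslant0\}}\big].$$

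If $c=0$, then $U=0$ almost surely, and $X\mathbf 1_{\{U=0\}}$ is such a vector. If $c>0$, let $X'$ be an independent copy of $X$, put $U'=\ell(X')$, and set

$$W=\frac{UX'-U'X}{c}\,\mathbf 1_{\{U>0\}}\mathbf 1_{\{U'\leqslant0\}}. \tag{4}$$

Then $W$ is bounded. It lies in $K$ because it is a nonnegative combination of $X$ and $X'$, and it lies in $\ker\ell$ because $UU'-U'U=0$. By independence and the two expressions for $c$,

$$\mathbb{E}[W]=\mathbb{E}\big[X'\mathbf 1_{\{U'\leqslant0\}}\big]+\mathbb{E}\big[X\mathbf 1_{\{U>0\}}\big]=\bar x. \qquad\square$$

### A.2 Proof of Theorem 1

*Proof.* $1\Rightarrow2$. Lemma 2 gives the first three conditions. The completely positive tensors form a convex cone, since $\gamma\, b^{\otimes T}=(\gamma^{1/T}b)^{\otimes T}$ for $\gamma\geqslant0$. By Lemma 1, $M(\mathbf q)$ is the mean of the bounded random element $\theta^{\otimes T}$ of this cone, so it belongs to the cone by Claim 1.

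$3\Rightarrow4$. Write $M(\mathbf q)=\sum_{s=1}^r (b^{(s)})^{\otimes T}$ with each $b^{(s)}$ nonnegative and nonzero. Let

$$z_s=\sum_{i\in Y}b^{(s)}_i>0,\qquad \mu=\sum_{s=1}^r z_s^{\,T}\,\delta_{b^{(s)}/z_s},$$

where $\delta_\theta$ is the point mass at $\theta$. Then $\mu$ is a finite measure on $\Delta(Y)$ that satisfies (3). By Lemma 1 it is a CIID representation, and in particular it has total mass one.

The implications $2\Rightarrow3$ and $4\Rightarrow1$ are immediate. □

### A.3 Proof of Corollary 1

*Proof.* (i) The matrix is the transpose of $M(\mathbf q)$, and $BB^\top$ is the symmetric matrix obtained by summing $b^{\otimes2}$ over the columns $b$ of $B$. Theorem 1 now gives the result.

(ii) Lemma 2 gives necessity. Conversely, the two conditions give $m_{12}=m_{21}$ and $m_{11}\geqslant p_1^2$. Hence $m_{12}=p_1-m_{11}=\lambda p_1p_2$ for some $\lambda\in[0,1]$. The prior

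$$\mu=\lambda\,\delta_p+(1-\lambda)\big(p_1\delta_{(1,0)}+p_2\delta_{(0,1)}\big)$$

has mean $p$ and satisfies $\int\theta_1\theta_2\,d\mu=m_{12}$. Therefore $\int\theta_i^2\,d\mu=p_i-m_{12}=m_{ii}$ for $i=1,2$. Thus (3) holds, and Lemma 1 applies. □
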